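# Faster Budgeting with Bounded Multiple-choice Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing exactly $a_i$ of the $n_i$ items in each of $k$ classes so as to maximize the profit within a budget $c$. Pisinger solved it in time $O(c\sum_i n_ia_i+kc^2)$. For integer profits, integer weights in $[0,W]$ and $a=\max_i a_i$, we give a Monte Carlo algorithm with running time
$$\tilde O\Big(\sum_i n_ia_i+\min\{k,W\}\cdot\min\{c^2,(aW)^{1.917}\}\Big).$$
The optimal values for all budgets together are found in Monte Carlo time $\tilde O(n+k(aW)^{1.917})$, where $n=\sum_i n_i$. The exponent 1.917 relies on a known subquadratic convolution algorithm, and becomes 2 without it.

The algorithms join dynamic programming tables along a shared random sample. For one budget, a core of $\tilde O(W)$ classes is shown to suffice. We also solve the continuous problem deterministically in $O(n)$ arithmetic operations.

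**Subject Classification:**
Programming, integer, algorithms: random sampling, prune and search;
Dynamic programming: Bounded Multiple-choice Knapsack Problem.

## 1 Introduction

Let $N_1,\dots,N_k$ be disjoint classes of items, where item $j\in N_i$ has an integer *profit* $p_{ij}$ with $|p_{ij}|\le P$ and an integer *weight* $w_{ij}\in[0,W]$. The *Budgeting Problem with Bounded Multiple-choice Constraints* (BBMC) is

$$\begin{array}{ll}\text{maximize}& z=\sum_{i=1}^k\sum_{j\in N_i}p_{ij}x_{ij}\\ \text{subject to}&\sum_{i=1}^k\sum_{j\in N_i}w_{ij}x_{ij}\le c,\\ &\sum_{j\in N_i}x_{ij}=a_i,\quad i=1,\dots,k,\\ &x_{ij}\in\{0,1\}.\end{array}\tag{1}$$

Allowing $0\le x_{ij}\le1$ gives the continuous problem CBBMC. Classes with "at most" or "at least" constraints can be brought to this standard form [15, Section 2]. The conversion at most doubles the number of items, and an "at least" class gets cardinality $n_i-a_i$. All parameters below refer to (1).

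We assume that (1) is feasible, that $P,W,c\ge1$, and that $1\le a_i<n_i=|N_i|$. Put
$$n=\sum_i n_i,\qquad A=\sum_i a_i,\qquad a=\max_i a_i,\qquad b=\min\{a,W\}.$$
The notation $\tilde O$ hides powers of $\log(nWP)$. The case $a=1$ is the *Multiple-choice Knapsack Problem* (MCKP), which contains the *0-1 Knapsack Problem* (KP).

Pisinger [15] solves BBMC in time $O(c\sum_i n_ia_i+kc^2)$ by transforming it to MCKP, and CBBMC in time $O(n\log P+n\log W)$. We know of no later bounds stated for the general problem, but the special cases have advanced considerably. KP is solvable in time $\tilde O(n+W^2)$ [5, 12], and recently in time subquadratic in $W$ [8, 19]. For MCKP, Pawlewicz [14] obtained $\tilde O(n+W^4)$. Randomized improvements are due to Zhou [18] and to Vaughn [16], who reaches $\tilde O(n+\min\{k,W\}W^2)$. For all budgets of MCKP together, Zhou [18] gives $\tilde O(n+kW^2\sqrt{\min\{k,W\}})$.

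Cutting off Pisinger's transformation at weight $D=\min\{c,aW\}$ and applying Vaughn's algorithm solves BBMC in time
$$\tilde O\Big(D\sum_i n_ia_i+\min\{k,D\}D^2\Big).\tag{2}$$
This is the bound with which we compare.

The *convolution* of two arrays is $(f\star g)(t)=\max_s\{f(s)+g(t-s)\}$. Throughout, $\rho\in[1,2]$ is a constant such that arrays of $m$ integers with $B$ bits can be convolved deterministically in time $m^\rho(B+\log m)^{O(1)}$. Clearly $\rho=2$ is valid. Subquadratic convolution was first achieved in [2], and Liu's algorithm gives $\rho=1.834$, as recorded in [19, Section 1.1 and Lemma 3.9].

Our randomized algorithms are Monte Carlo. They succeed *with high probability*, meaning with error at most $(nW)^{-\gamma}$ for any prescribed constant $\gamma$.

**Theorem 1** An optimal solution to (1) can be found with high probability in time
$$\tilde O\Big(\sum_i n_ia_i+\min\{k,W\}\cdot\min\{c^2,(aW)^{1+\rho/2}\}\Big).$$
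The bound with $c^2$ is attained deterministically.

Items heavier than $c$ can be deleted, so we may take $W\le D$. Theorem 1 thus removes the factor $D$ from the first term of (2), and never increases the second.

**Theorem 2** The optimal values of (1) for all budgets $c=0,\dots,AW$ can be found with high probability in time
$$\tilde O\big(n+AW(bW)^{\rho/2}\big),$$
and also in time $\tilde O(n+AW^{(3+\rho)/2}+AW^{2\rho-1})$. Afterwards an optimal solution for any feasible budget can be reported in time $\tilde O(n)$.

For MCKP and $\rho=2$ this removes the factor $\sqrt{\min\{k,W\}}$ from the bound of [18]. With $\rho=1.834$ it gives $\tilde O(n+kW^{1.917})$ for bounded cardinalities and $\tilde O(nW^{2.668})$ for arbitrary ones.

**Theorem 3** CBBMC can be solved deterministically in $O(n)$ arithmetic operations and comparisons.

Theorem 1 is aimed at many classes with $a>1$. For one budget, specialized methods can be faster on KP, on MCKP, or when $k$ is fixed [8]. The direct $O(c\sum_i n_ia_i)$ recursion can be faster when there are few items with large weights.

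Section 2 introduces the joining technique and uses it to transform a class. Section 3 treats the continuous problem. Section 4 combines the transformed classes and constructs the core.

## 2 Transformation to MCKP

Let $f_i(t)$ be the largest profit of $a_i$ items from $N_i$ with total weight $t$, or $-\infty$ if there are none. The finite entries of $f_i$ form the $i$th class of an equivalent MCKP. With
$$F=f_1\star\cdots\star f_k,$$
the optimum of (1) is $\max_{t\le c}F(t)$. In convolutions, $-\infty$ is represented by a large negative number. A maximizing index is recovered by appending indices as low-order digits.

For small budgets we use the known fact that convolution with a concave array takes linear time [1, 3]. A version allowing $-\infty$ in the other array is given in [16, Lemma 2].

**Proposition 1** The values $f_i(0),\dots,f_i(c)$ can be found deterministically in time $\tilde O(n_i+c^2)$.

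**Proof** Start from the $a_i$ lightest items, and let $\omega$ be the largest weight among them. Give the addition of an item of weight $w>\omega$ the vector $(1,w-\omega)$, and the removal of an item of weight $w<\omega$ the vector $(-1,\omega-w)$. Call the two coordinates *count* and *size*. Once the cardinality has been restored by adding or removing items of weight $\omega$, the increase in weight equals the total size.

We tabulate the best profit for each total count and each total size at most $c$. The changes are processed in order of size $u=c,c-1,\dots,1$. At stage $u$ an entry contains at most $c/u$ changes, so the table has $O(c^2/u)$ cells.

The best gain from $q$ changes with a common vector $(\pm1,u)$ is concave in $q$. These changes can therefore be inserted in linear time along each line of direction $(\pm1,u)$. All stages together cost $O(c^2\log 2c)$.

Finally we complete each cell with the required number of most profitable items of weight $\omega$, using prefix sums. □

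### 2.1 Joining tables along a sample

The same procedure will be used inside a class and between classes.

**Definition 1** A *system* is a set of *units*, each having some *options*. An option has a profit and a *key* in $\mathbb Z^2$. A *selection* on a set $S$ of units takes one option from each, and its key and profit are the corresponding sums. It is *best* if every other selection on $S$ with the same key has strictly smaller profit.

There is at most one best selection for each key. Every restriction of a best selection is best, since a rival to the restriction could be substituted into the whole.

We need two kinds of systems. In both, the units are arranged in *chains*.

- In an *item system* the units are the items of one class. An item is either omitted, with key $(0,0)$, or taken, with key $(1,w_{ij})$. We make the item profits distinct by appending indices as low-order digits. A chain lists the items of one weight by decreasing profit. Put $R=W$.
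- In a *class system* a unit is an array indexed by $0,\dots,R$. Its finite entry at $t$ is an option with key $(0,t)$. Every unit is a chain by itself.

In an item system, a best selection on $S$ takes an initial segment of the units of $S$ in each chain. In all our systems the numbers of options and attainable keys are polynomial in $nW$. Let $\Lambda$ be a sufficiently large constant multiple of $\log(nW)$, rounded up.

To break the remaining ties, append to the profit of each option an independent uniform tag from $\{1,\dots,Z\}$, where $Z=(nW)^{O(1)}$. All appended digits are spaced so that sums produce no carries.

Fix a depth $d$, with $2^d=O(n)$, and let $\oplus$ denote bitwise exclusive or. Each chain draws an independent uniform $d$-bit *mask* $\xi$. For $1\le\ell\le d$, its unit in position $r=0,1,\dots$ is placed in the *block* $B^\ell_e$, where $e=(r\oplus\xi)\bmod 2^\ell$. Thus a block meets each chain in one residue class of positions. Put
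$$S^\ell_e=B^\ell_0\cup B^\ell_e,\qquad 1\le e<2^\ell.$$
The block $B^\ell_0$ is the sample shared by all sets on level $\ell$, and $S^1_1$ is the whole system.

The second part of the next proposition adapts the union bound known as Occam's razor [4].

**Proposition 2** With high probability, every set $S^\ell_e$ satisfies the following: (a) Each attainable key has a best selection. (b) Two best selections that agree on $B^\ell_0$ differ in at most $\Lambda$ units.

**Proof** The isolation lemma [13] states that, under such tags on $m$ elements, a fixed nonempty family of subsets has a unique maximizer with probability at least $1-m/Z$. The sets $S^\ell_e$ do not depend on the tags. Apply the lemma to the most profitable untagged selections for each set and key. This proves (a).

For (b), note that replacing the mask $\xi$ of a chain by $\xi\oplus e$ interchanges $B^\ell_0$ and $B^\ell_e$ within that chain. Condition on the tags and on all unordered pairs $\{\xi,\xi\oplus e\}$. This fixes $S^\ell_e$ and its best selections, and leaves one independent fair coin per chain.

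Two fixed selections that differ in more than $\Lambda$ chains then agree on $B^\ell_0$ with probability at most $2^{-\Lambda}$. There are polynomially many pairs of best selections, so with high probability no such pair agrees on $B^\ell_0$.

Within a chain, two best selections differ on consecutive units of $S^\ell_e$. These units alternate between the two blocks. Agreement on $B^\ell_0$ therefore leaves at most one differing unit per chain. □

**Definition 2** For $Q\subseteq S$, a *table on $S$ over $Q$* is a list of selections on $S$ with distinct keys, whose restrictions to $Q$ are best. The *label* of an entry is the key and profit of that restriction. The table is *narrow* if the keys having any one label lie in a box of dimensions $O(\Lambda)\times O(\Lambda R)$.

An entry stores only its key, profit and label, together with pointers to the entries from which it was formed.

Let $T,T'$ be tables over $Q$ on sets $S,S'$ with $S\cap S'=Q$. Entries with equal labels agree on $Q$, so they unite to a selection on $S\cup S'$. Its key and profit are obtained by adding those of the two entries and subtracting the label. The *join* of $T$ and $T'$ keeps a most profitable such union for each key.

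**Proposition 3** The join contains every best selection on $S\cup S'$ whose restrictions occur in $T$ and $T'$. If $T$ and $T'$ are narrow, then their join is narrow and can be computed in time $\tilde O((|T|+|T'|)R^{\rho/2})$.

**Proof** Such a best selection is one of the unions, and it beats every other union with its key. Narrowness follows by adding the two boxes of each label.

Suppose a label has $\alpha$ entries in $T$ and $\beta$ entries in $T'$. We may enumerate the $\alpha\beta$ pairs. Alternatively, we may write the two boxes row by row, with padding, as arrays of length $\tilde O(R)$ and convolve them. Up to logarithmic factors the cheaper method costs
$$\min\{\alpha\beta,R^\rho\}\le\sqrt{\alpha\beta R^\rho}\le(\alpha+\beta)R^{\rho/2}.$$
Summing over the labels gives the bound. □

We compute a table on each $S^\ell_e$ over $B^\ell_0$ as follows.

**step 1** Compute the tables on level $d$ directly. Then perform steps 2 and 3 for $\ell=d-1,\dots,1$ and every $1\le e<2^\ell$.

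**step 2** Join the tables of $S^{\ell+1}_e$ and $S^{\ell+1}_{e+2^\ell}$.

**step 3** Join the result with the table of $S^{\ell+1}_{2^\ell}=B^\ell_0$. Relabel each new entry by the key and profit of the entry it uses from this last table.

We call these three sets the *children* of $S^\ell_e$. Their union is $S^\ell_e$, and any two of them meet in $B^{\ell+1}_0$. In both applications the completed tables will contain only best selections. Proposition 2 then makes them narrow anew on every level, so the boxes do not grow from level to level. A run that exceeds the claimed time is aborted and counted as a failure.

### 2.2 Transforming one class

Inside a class we also restrict the number of items taken. This use of concentration under a random split follows [11, 16].

**Proposition 4** The whole array $f_i$ can be found with high probability in time
$$\tilde O\big(n_i+a_iW^{1+\rho/2}\sqrt{\min\{a_i,W\}}\big).$$

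**Proof** Use the item system of $N_i$ with $d=\lfloor\log_2a_i\rfloor+1$, and put
$$\alpha_\ell=a_i2^{1-\ell},\qquad\beta_\ell=\min\{\alpha_\ell,W\},\qquad H_\ell=100\Lambda\sqrt{\beta_\ell}.$$
Then $1\le\alpha_d<2$, and
$$0.7H_\ell\le H_{\ell+1}\le H_\ell,\qquad H_\ell^2\ge50\Lambda(\beta_\ell+H_\ell).\tag{3}$$
Call a selection on $S^\ell_e$ *admissible* if its number of items is within $H_\ell$ of $\alpha_\ell$. We shall tabulate exactly the admissible best selections. On level 1 these determine $f_i$.

*Restrictions remain admissible.* Fix $S=S^\ell_e$ and a child $S'$. Let $\tau=e$ if $S'=B^\ell_0$, and let $\tau=2^\ell$ otherwise. Replacing a mask $\xi$ by $\xi\oplus\tau$ preserves $S$ and interchanges $S'$ with $S\setminus S'$ in that chain. Condition on the tags and on all pairs $\{\xi,\xi\oplus\tau\}$.

Let $x$ be an admissible best selection on $S$, viewed as a set of items. For each chain $K$ consider
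$$|x\cap K\cap S'|-\tfrac12|x\cap K|.$$
These variables are independent and symmetric. They have absolute value at most 1, since $S'$ and $S\setminus S'$ each occupy two residue classes of positions, and the numbers of positions of any two residue classes in an initial segment differ by at most 1. At most $\min\{|x|,W+1\}\le\beta_\ell+H_\ell$ of the variables are not identically zero.

By Hoeffding's inequality and (3), their sum exceeds $H_\ell/5$ in absolute value with probability at most $2\exp(-\Lambda)$. Otherwise $|x\cap S'|$ is within $0.7H_\ell\le H_{\ell+1}$ of $\alpha_{\ell+1}$. With high probability this holds for all $S$, $S'$ and $x$.

*The joins.* Let $x$ have $q$ items, and let $q_1,q_2,q_3$ be its numbers of items in the children, in the order in which they are joined. Its restriction in step 2 has $(q+q_1+q_2-q_3)/2$ items, which is within $2H_\ell$ of $3\alpha_\ell/4$. We discard entries outside this range after step 2, and inadmissible entries after step 3.

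By Proposition 3 and induction, all admissible best selections survive. By Proposition 2(a), they displace all other entries of the completed tables.

Each table formed on level $\ell$ has $\tilde O(\sqrt{\beta_\ell}\,\alpha_\ell W)$ retained entries, and there are $O(2^\ell)$ tables. Since $2^\ell\alpha_\ell=2a_i$, Proposition 3 gives the stated time for the joins.

*The initial tables.* An admissible selection on level $d$ has at most $q_0=O(\Lambda)$ items. We use color coding as in [9]. Distribute the items of $S^d_e$ at random among $q_0^2$ buckets. For each bucket form a two-dimensional array holding the empty choice and the best item of each weight. Convolve these arrays, discarding counts above $q_0$.

A given set of at most $q_0$ items falls into distinct buckets with probability at least $1/2$. Hence $\Lambda$ repetitions find all admissible best selections with high probability. Their labels are obtained by tracing back the convolutions.

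This takes time $\tilde O(|S^d_e|+W^\rho)$ per table. Every block has at most $n_i2^{-d}+W+1$ items, so the total is $\tilde O(n_i+a_iW^\rho)$. □

## 3 Prune and search for the CBBMC

We follow the prune-and-search approach of Dyer [10] and Zemel [17] for MCKP. Regard item $j\in N_i$ as the line $\Pi_{ij}(\lambda)=p_{ij}-\lambda w_{ij}$, and let $\sigma_i(\lambda)$ be the sum of the $a_i$ largest values in class $i$. By duality, the optimum of CBBMC is the minimum over $\lambda\ge0$ of the convex function
$$\varphi(\lambda)=\lambda c+\sum_i\sigma_i(\lambda).$$

A *test* at $\lambda$ computes the two one-sided derivatives of $\varphi$. As in [15], this takes linear time by selection, with ties broken by weight. The test either recognizes a minimizer or tells on which side all minimizers lie.

We use the following case of the cutting theorem [6]. Given $m$ lines, counted with multiplicity, the plane can be divided deterministically in time $O(m)$ into $O(1)$ possibly unbounded triangles, whose interiors each meet at most $m/8$ of the lines.

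**Proposition 5** Let $\sigma$ be the sum of the $s$ largest of $m$ lines. In time $O(m)$ one can find $O(1)$ *critical values* with the following property. Given an open interval $I$ containing none of them, one can in time $O(m)$ fix at least $m/8$ lines as chosen or rejected, without changing $\sigma$ on $I$.

**Proof** If $m<8$, take the abscissae of all crossings. The order of the lines is then constant on $I$, and all of them can be fixed.

Otherwise take the abscissae of the vertices and vertical edges of a cutting. Suppose first that $s\ge m/2$. Choose $\lambda_0\in I$, let $V$ consist of $\lceil m/4\rceil$ highest lines at $\lambda_0$, and let $y$ be the smallest of their values there.

Over $I$ the cutting consists of regions bounded by linear functions $g<h$, which may be infinite. Take the region with $g(\lambda_0)\le y<h(\lambda_0)$, and let $X$ be the lines meeting its interior. A line outside $X$ is either at least $h$ throughout $I$, or at most $g$ throughout $I$.

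The lines outside $V\cup X$ are of the second kind. A line of $V\setminus X$ of the second kind touches $g$ at the interior point $\lambda_0$, and hence equals $g$. Thus throughout $I$, every line of $V\setminus X$ is at least as high as every line outside $V\cup X$.

Since $|V\cup X|\le\lceil m/4\rceil+m/8\le s$, all lines of $V\setminus X$ can be fixed as chosen. There are at least $m/8$ of them. If $s<m/2$, negate the lines and apply the argument to the $m-s$ lines that are to be rejected. □

**Proof of Theorem 3** Test $\lambda=0$ first. Until a test finds a minimizer, we maintain an open interval $I$ containing all minimizers, initially $(0,\infty)$. Lines fixed as chosen are accumulated in one linear function. If class $i$ has $m_i$ unfixed lines and $m=\sum_i m_i$, then a test inside $I$ costs $O(m)$. We repeat the following steps.

**step 1** Find at most $\kappa=O(1)$ critical values for each nonempty class. Give those of class $i$ the weight $m_i$.

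**step 2** Test a weighted median of the critical values inside $I$, and shrink $I$. Do this $\lceil\log_22\kappa\rceil$ times, or until no critical value remains inside $I$.

**step 3** Apply Proposition 5 to every class with no critical value inside $I$.

Step 2 reduces the weight inside $I$ from at most $\kappa m$ to at most $m/2$. The classes treated in step 3 therefore hold at least $m/2$ lines, and at least $m/16$ lines are fixed. A round costs $O(m)$, so the total is $O(n)$.

Some test must find a minimizer $\lambda^*$. Otherwise $\varphi$ would end up linear on $I$, hence constant there, and the left endpoint of $I$ would be a minimizer outside $I$.

A primal solution is recovered as in [15, Proposition 3]. Among the choices satisfying the cardinality constraints and maximizing $p-\lambda^*w$, take a lightest and a heaviest, with weights $w^-$ and $w^+$. If $\lambda^*=0$, the lightest is feasible and optimal. Otherwise $w^-\le c\le w^+$. Pass from the lightest to the heaviest by exchanging one pair of tied items at a time, and perform fractionally the first exchange that would exceed $c$. The result has weight $c$ and profit $\varphi(\lambda^*)$. □

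When $\lambda^*>0$, omitting the fractional exchange gives an integer solution $g$ such that
$$g\text{ maximizes }p-\lambda^*w,\qquad 0\le c-w(g)<W.\tag{4}$$

## 4 Solving BBMC to integer optimality

Let $g$ maximize $p-\lambda w$ subject to the cardinality constraints. An *exchange* replaces an item of $g$ by an item of the same class outside $g$. Its *shift* is the change in weight, and its *loss* is the decrease in $p-\lambda w$. Losses are nonnegative.

Every solution arises from $g$ by disjoint exchanges. Any subset of these with total shift zero can be undone without changing the weight or decreasing the profit. We use two known facts.

**Proposition 6** (Vaughn [16, Lemma 3 and Theorem 4])

(a) Suppose a multiset of nonzero integers in $[-W,W]$ has a sum of absolute value less than $W$, and no nonempty submultiset sums to zero. Then it has fewer than $2W$ elements.

(b) Let $X,Y$ be multisets of integers in $[1,u]$, where $|X|=r\ge1$ and no value occurs more than $\mu$ times in $X$. If
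$$r^2\ge512\mu u\lceil\log_22r\rceil\quad\text{and}\quad\sum_{y\in Y}y\ge256\mu u^2/r,$$
then $X$ and $Y$ have nonempty submultisets with equal sums.

### 4.1 All budgets

**Proposition 7** Given $f_1,\dots,f_k$, the array $F$ can be found with high probability in time $\tilde O(AW(aW)^{\rho/2})$.

**Proof** Pack the classes greedily into $h\le2A/a$ groups, each with cardinality sum at most $2a$. Convolve the arrays within each group along a balanced binary tree. This takes time $\tilde O(h(aW)^\rho)$ and gives a class system with $h$ units and $R=2aW$.

Run the procedure of Section 2.1 with $2^{d-1}\le h<2^d$, discarding nothing. The units are placed in blocks independently. By Chernoff's bound, with high probability every block on level $\ell$ has $O(\Lambda h2^{-\ell})$ units.

Each initial table is therefore obtained by $O(\Lambda)$ convolutions of length $O(\Lambda R)$. By Propositions 2 and 3, every completed table consists of exactly the best selections and is narrow. The tables on one level have $\tilde O(hR)$ entries altogether. The total time is $\tilde O(hR^\rho+hR^{1+\rho/2})$, as claimed. □

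For large cardinalities we instead use proximity to the upper hull, in the manner of [14].

**Proposition 8** Given $f_1,\dots,f_k$, the array $F$ can be found deterministically in time $\tilde O(AW^{2\rho-1})$.

**Proof** We merge along a balanced binary tree of classes. Consider the arrays $G,G'$ of two disjoint sets of classes, with total length $M$. It suffices to convolve them in time $\tilde O(MW^{2\rho-2})$. If $M\le W^2$, one convolution does this.

Call an index of $G$ *tight* if its entry lies on the upper concave envelope. Two consecutive tight indices are the weights of maximizers of $p-\lambda w$ for a common real $\lambda$. These maximizers are connected by single exchanges of tied items, and every intermediate weight is tight. Consecutive tight indices therefore differ by at most $W$. The same holds for $G'$.

Merge the segments between consecutive tight indices of the two envelopes by decreasing slope. This gives pairs $(s_r,s'_r)$, nondecreasing in both coordinates, whose sums run from the smallest to the largest attainable weight in steps of at most $W$. Each pair has a common supporting slope $\lambda$, so it represents a joint maximizer $g_r$ of $p-\lambda w$.

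For an attainable weight $t$, take the last $r$ with $s_r+s'_r\le t$. Among the most profitable solutions of weight $t$, take one with the fewest exchanges from $g_r$. By Proposition 6(a) it has fewer than $2W$ exchanges. The weights of its two parts are thus within $2W^2$ of $s_r$ and $s'_r$.

As $t$ ranges over $W^2$ consecutive values, $s_r$ and $s'_r$ each vary by at most $W^2+W$. One convolution of subarrays of length $O(W^2)$ therefore gives all these outputs. We need $O(M/W^2)$ such convolutions. □

**Proof of Theorem 2** Proposition 4 gives all $f_i$ in time $\tilde O(n+AW^{1+\rho/2}\sqrt b)$. This is within both stated bounds, since $\rho\ge1$ and $b\le W$.

The second bound now follows from Proposition 8. For the first, use Proposition 7 if $a\le W$. If $a>W$, use Proposition 8 and note that $W^{2\rho-2}\le W^\rho=(bW)^{\rho/2}$.

The optimal values are the prefix maxima of $F$. To report a solution, follow the pointers. A best selection uses only one entry of each table, namely its own restriction, so no table need be visited twice. There are $\tilde O(A)$ tables, and $A\le n$. □

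The all-budgets problem needs the equivalent of one convolution for every two classes, even when $a=1$.

**Proposition 9** Computing $q$ independent convolutions of arrays indexed by $0,\dots,W$ reduces to solving, for all budgets, an MCKP with $2q$ classes and weights at most $W$.

**Proof** After adding constants, let the arrays $G_r,G'_r$, $r=1,\dots,q$, have entries in $[0,M]$. Turn each array into a class, giving the item of weight $t$ the additional profit $(2qM+1)(q+1-r)t$.

Consider the budget $2W(r-1)+t$ with $0\le t\le2W$. The additional profit is maximized by filling the first $r-1$ pairs of classes and giving weight $t$ to pair $r$. Every other distribution among the pairs loses more than $2qM$. The optimum is therefore $(G_r\star G'_r)(t)$ plus a known quantity. □

### 4.2 A core for one budget

Pisinger [15] observed in experiments that few classes need to be transformed. We prove a worst-case bound. The use of dense subset sums follows work on KP [5, 7, 16]. The new difficulty is that a good exchange may be unavailable because the optimum already changes its class. Each round below handles this by drawing its exchanges from classes outside the current core.

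**Proposition 10** In deterministic time $\tilde O(\sum_i n_ia_i)$ one can find a solution $g$ and a set $C$ of $O(W\log^32W)$ classes such that some optimal solution agrees with $g$ outside $C$.

**Proof** Solve CBBMC. If $\lambda^*=0$ we obtain an integer optimum. Otherwise take $g$ from (4).

For each class and each nonzero shift occurring in it, choose an exchange of least loss, called a *candidate*. There are at most $n_ia_i$ exchanges to inspect in class $i$. Rank the candidates $1,2,\dots$ by nondecreasing ratio of loss to absolute shift. Any other exchange inherits the rank of the candidate with the same class and shift.

Among all optimal solutions, and all their descriptions by disjoint exchanges of nonzero shift, fix one that minimizes
$$\sum|\text{shift}|\cdot\text{rank}.\tag{5}$$
Call it $x$. Its total shift is nonnegative, since a lighter solution has less profit than $g$, and it is less than $W$ by (4). No nonempty subset of its exchanges has shift zero. By Proposition 6(a), $x$ has fewer than $2W$ exchanges.

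The choice of $x$ also gives the following rule.

(∗) Let $X$ be a set of candidates in distinct classes not changed by $x$, and let $Y$ be a set of exchanges of $x$. Suppose that all their shifts have the same sign, and that all ranks in $X$ are smaller than all ranks in $Y$. Then no nonempty subsets of $X$ and $Y$ have equal total shift.

Indeed, replacing the subset of $Y$ by the subset of $X$ would preserve the weight, would not increase the loss, and would decrease (5).

We maintain a set $C$ and a number $m$ such that $x$ has at most $m$ exchanges outside $C$. Initially $C=\emptyset$ and $m=2W$. Divide the shifts $\delta$ of each sign into *bands* $u/2<|\delta|\le u$, where $u<2W$ is a power of two. The values $u$ of all bands sum to less than $8W$. Put $r=2^{14}W\lceil\log_22W\rceil$, and repeat the following while $m\ge1$.

**step 1** For each band separately, scan its candidates from classes outside $C$ in order of rank. Accept a candidate unless this scan has already accepted one from the same class, or $m+1$ with the same shift. Stop after $r+m$ acceptances.

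**step 2** Add the classes of all accepted candidates to $C$, and replace $m$ by $\lfloor m/2\rfloor$.

To verify the invariant, let $m$ denote its value before step 2. Fix a band, and let $Y$ be the exchanges of $x$ in that band whose classes remain outside the new core. Suppose that $Y$ is nonempty.

If the candidate corresponding to some $y\in Y$ was scanned, it was rejected because $m+1$ earlier candidates with its shift had been accepted. These lie in distinct classes outside the old core, so one of them lies in a class not changed by $x$. This contradicts (∗).

The scan therefore made $r+m$ acceptances before reaching any rank in $Y$. Choose $r$ of the accepted candidates in unchanged classes to form $X$. Their shifts have multiplicity at most $\mu=m+1\le2m\le4W$, and the choice of $r$ gives $r^2\ge512\mu u\lceil\log_22r\rceil$.

By (∗) and Proposition 6(b), the absolute shifts in $Y$ sum to less than $256\mu u^2/r$. Hence $|Y|<512\mu u/r$. Over all bands, fewer than $2^{13}mW/r\le m/2$ exchanges remain outside the new core, as required.

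After $O(\log2W)$ rounds we have $m=0$. Each round scans every candidate at most once and adds $O(W\log^22W)$ classes. □

**Proof of Theorem 1** Fix the classes outside $C$ as in $g$. There remain $k'=\tilde O(\min\{k,W\})$ classes and a budget of at most $c$.

Proposition 1, followed by $k'$ direct convolutions truncated at $c$, solves the remaining problem deterministically in time $\tilde O(n+k'c^2)$. Theorem 2 solves it in time $\tilde O(n+k'(aW)^{1+\rho/2})$. We use the method with the smaller bound. □

## 5 Conclusion

For one budget, only $\tilde O(W)$ classes of BBMC have to be transformed, and they can be identified by inspecting single exchanges. Joining tables along a shared sample speeds up both the transformation and the combination of the classes, and gives all budgets at once. The continuous problem is solvable in linear time.

We have not shown that the integer bounds are optimal. For bounded cardinalities and all budgets, a gap remains between the exponent $1+\rho/2$ of Theorem 2 and the convolution exponent in Proposition 9. When $c$ is much smaller than $aW$, our bound per class is still quadratic in $c$. The algorithms have not been implemented.
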